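# Monotone doubly robust estimation of while-alive estimands: the minimal order of a local Nelson–Aalen equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The exposure-weighted while-alive rate is computed from a survival function and a cumulative event burden, both of which are monotone. Fang, Zhao and Li (2026) estimate these curves from doubly robust local Nelson–Aalen equations, with the aim of preserving that shape. Their estimated increments can be negative, and we ask whether any doubly robust local equation can have nonnegative terms. The answer depends on its order, the number of participants entering each term. Order one is impossible under censoring once the working event rate varies with covariates. If working rates differ by a factor of $\Gamma$, the minimal order in continuous time grows as $\log\Gamma/\log\log\Gamma$, with an explicit construction matching the lower bound up to a constant. No order suffices for a Cox model with an unbounded prognostic covariate. With $J$ discrete follow-up periods, the worst-case minimal order is exactly $2J$. The same bounds hold in cluster-randomized trials of any cluster size. We also give a closed-form estimator that gives up exact unbiasedness of the equation, is always monotone, and is asymptotically normal under either working model.

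## 1 Introduction

Trials in chronic disease often record repeated hospitalizations or injuries among participants who may die during follow-up. The exposure-weighted while-alive rate summarizes such data by dividing the expected event burden by the restricted mean survival time (Mao, 2023; Schmidli et al., 2023). The two underlying curves are usually reported with the ratio. An estimated survival curve that rises after a death, or a burden that falls after a hospitalization, is difficult to defend.

When censoring depends on covariates, inverse probability weighting gives monotone curves but relies on a censoring model. Augmentation gives an estimating equation that is unbiased if either the censoring model or the outcome model is correct (Robins and Rotnitzky, 1992; Bang and Robins, 2005), but it introduces negative terms. Several remedies are available. Robins et al. (2007) and Tan (2010) obtained bounded estimators of a mean by changing how the working models are fitted. Westling et al. (2020) studied isotonic projection, which Baer et al. (2025) applied to recurrent events. Cai and van der Laan (2020) and Rytgaard and van der Laan (2024) developed targeted substitution estimators, and Xu et al. (2026) studied calibrated weighted survival estimators. These methods correct the estimate or tune the nuisance fits. They do not settle whether the negative terms are necessary.

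The work closest to ours is Fang, Zhao and Li (2026), hereafter FZL. They move the augmentation from the survival scale to the hazard scale, and state that the resulting product integral is a nonincreasing survival function. Section 4 gives six participants for whom it equals 2.15. This does not affect their consistency and normality results. It does leave their idea open: a hazard is a ratio, so its numerator and denominator need only be unbiased up to a common factor, and this freedom might be enough to remove the negative terms. Does a doubly robust local Nelson–Aalen equation with nonnegative terms exist?

Two other literatures bear on this question. Robins and Rotnitzky (2001) and Ying (2024) studied the existence of doubly robust estimating functions without a sign constraint. Sign constraints without double robustness arise in nonnegative unbiased estimation (Jacob and Thiery, 2015), in Bernoulli factories (Mossel and Peres, 2005), and in subtraction-free computation (Fomin et al., 2016). From the last two we borrow the view of a nonnegative construction as a ratio of polynomials with nonnegative coefficients. To our knowledge, the two requirements have not been studied together.

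In this article we determine when such an equation exists and how many participants each term must involve. Table 1 compares the results with existing methods. Section 2 treats individually-randomized trials (IRTs), and Section 3 treats cluster-randomized trials (CRTs). Section 4 gives the numerical example, and Section 5 concludes. Proofs are in the Supplementary Appendix.

**Table 1.** Double robustness and monotonicity.

| Method | Consistent under either model | Equation exactly unbiased under either model | Monotone in every sample |
|---|:-:|:-:|:-:|
| Inverse probability weighting | × | √ only under the censoring model | √ |
| One-step estimator (Baer et al., 2025) | √ | √ | × |
| Augmented Nelson–Aalen (FZL) | √ | √ | × |
| Isotonic projection, or targeting of the whole curve | √ | – | √ |
| **Theorems 2(i) and 3(i)** | √ | √ | √ |
| **Theorem 4** | √ | – | √ |

Exact unbiasedness refers to fixed working models. A dash means that monotonicity comes from an additional data-dependent step.

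## 2 Nonnegative local Nelson–Aalen equations in individually-randomized trials

### 2.1 Notation and estimands

Fix an arm $a$ and a horizon $\tau$. Let $A$ be the assigned arm, $Z$ the baseline covariates, and $D$ and $C$ the death and censoring times under arm $a$. Put $\xi=\mathbb I(A=a)/\pi$, where $\pi=P(A=a)>0$ is known. For a participant in arm $a$, let $Y(t)=\mathbb I(D\wedge C\ge t)$, and let $N^D$ and $N^C$ count observed deaths and censorings. Write $O$ for one participant's record and $\mathbb P_n$ for the sample average.

Let $N^a$ denote either the uncensored death process or the uncensored recurrent event process with nonnegative type weights $\mathbf w$. Let $N$ be its observed version. The local target is

$$
d\Lambda(t)=\frac{E\{dN^a(t)\}}{P(D\ge t)}.
$$

The two choices give $\Lambda^D$ and $\Lambda^R$, which determine the while-alive rate $\psi$ through

$$
S(t)=\prod_{u\le t}\{1-d\Lambda^D(u)\},\quad
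\nu=\int_0^\tau S(t)\,dt,\quad
\mu=\int_0^\tau S(t-)\,d\Lambda^R(t),\quad
\psi=\frac{\mu}{\nu}. \tag{1}
$$

**Assumption 1 (Randomization and censoring).** Records are independent and identically distributed, and $A$ is independent of the covariates and potential outcomes. Given $Z$, $C$ is independent of death and recurrent events, and $P(D\wedge C\ge\tau\mid Z)>0$. Also $E\{N^a(\tau)\}<\infty$. Except in Theorem 3, the conditional laws of $D$ and $C$ and the conditional mean of $N^a$ are absolutely continuous.

A working model consists of a censoring hazard $\kappa(t,z)$, a death hazard $h(t,z)$, and a rate $f(t,z)$ for $N^a$ among those alive. When the target is death, $f=h$. Write $K=\exp(-\int\kappa)$ and $H=\exp(-\int h)$. Among laws satisfying Assumption 1, let $\mathcal C$ contain those for which $\kappa$ is correct, and let $\mathcal O$ contain those for which $h$ and $f$ are correct. The law of $Z$ is unrestricted.

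### 2.2 Doubly robust equations and their order

FZL estimate $d\Lambda$ by $\mathbb P_n\,dF/\mathbb P_nB$, where

$$
dF=\frac{\xi\,dN}{K}+(1-\xi U)Hf\,dt,\qquad
B=\frac{\xi Y}{K}+(1-\xi U)H, \tag{2}
$$

and $U(t)=1-\int_{(0,t)}(dN^C-Y\kappa\,ds)/(KH)$. Their double robustness rests on the identity

$$
E\{dF(t)\}=E\{B(t)\}\,d\Lambda(t)\qquad\text{for every law in }\mathcal C\cup\mathcal O. \tag{3}
$$

Negative increments in (2) can persist in large samples. Let $K_0$ be the true censoring survival function. Under $\mathcal O$, the numerator between observed events converges to $E\{(1-K_0/K)Hf\}\,dt$, which is negative when the working model overstates censoring.

We keep (3) and allow each term to involve several participants.

**Definition 1 (Order).** A *doubly robust local equation of order $m$* consists of a measure $dF(t;O_1,\dots,O_m)$ and a function $B(t;O_1,\dots,O_m)$ that have finite expectations and satisfy (3), with $E\{B(t)\}>0$ throughout $\mathcal C\cup\mathcal O$. Both may depend arbitrarily on the working model and on $\pi$. The equation is *nonnegative* if $dF\ge0$ and $B\ge0$.

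Order corresponds to the degree of a functional in the sense of Halmos (1946). The associated estimator averages $dF$ and $B$ over all $m$-tuples of distinct participants and takes the ratio, with increment zero when the denominator vanishes. A nonnegative equation gives monotone curves in (1), once death increments are capped at one.

This class is large. Taking $m=n$ allows arbitrary statistics of the whole trial. The class also covers the population version of any weighted Nelson–Aalen increment multiplied by sums, products and ratios of nonnegative sample means, because a product of expectations is an expectation over independent participants.

**Theorem 1 (Order one is impossible).** *Suppose there are $t_0<\tau$ and covariate values $z_1,z_2$ such that $K(t_0\mid z_1)<1$, and $f(t,z_1)$ and $f(t,z_2)$ are positive and unequal on $(t_0,\tau]$. Then there is no nonnegative doubly robust local equation of order one.*

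Thus no other choice of augmentation in (2) can work. If $f$ is free of $z$, the inverse probability weighted equation is itself nonnegative and doubly robust.

**Remark 1 (Weak covariate effects).** With subscripts denoting two participants, consider

$$
dF=\xi_1\xi_2\frac{dN_1}{K_1}H_2\Big\{1+(1-U_2)\Big(\frac{f_2}{f_1}-1\Big)\Big\},\qquad
B=\xi_1\xi_2\frac{Y_1}{K_1}H_2 .
$$

This pair satisfies (3), because $E(\xi U\mid Z)$ equals $1$ under $\mathcal C$ and $K_0/K$ under $\mathcal O$. If working rates differ by at most a factor $\Gamma$, it is nonnegative whenever $(\Gamma-1)\sup|1-U|\le1$. The minimal order is then exactly two under the conditions of Theorem 1.

### 2.3 The minimal order

**Theorem 2 (Minimal order in continuous time).**

*(i) Suppose $h,\kappa\le L$, and $f$ is positive and bounded with $f(t,z)\le\Gamma f(t,z')$ for all $t,z,z'$. Then a nonnegative doubly robust local equation of finite order exists. As $\Gamma\to\infty$, its order can be taken to satisfy*

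$$
m\le\{4+o(1)\}\frac{\log\Gamma}{\log\log\Gamma},
$$

*where the $o(1)$ term depends only on $L$, $\tau$ and $\pi$.*

*(ii) Suppose $f(t,z_1)\ge\Gamma f(t,z_2)>0$ on $(t_0,\tau]$, where $t_0<\tau$ and $\Gamma>4$, and suppose*

$$
I=\int_0^{t_0}\min\{h(s,z_1),\kappa(s,z_1)\}\,ds>0 .
$$

*Then every nonnegative doubly robust local equation has order*

$$
m\ge\frac{\log(\Gamma/4)}{2\log(1+I^{-1}\log\Gamma)} .
$$

For fixed $I$, the lower bound is $\{1/2-o(1)\}\log\Gamma/\log\log\Gamma$, so the bounds agree asymptotically within a factor of eight.

The lower bound compares two laws in which high-risk participants leave early at the same rate, through death under one law and through censoring under the other. The later marginal event rates differ by a factor of order $\Gamma$, while the likelihood of any record changes by a factor of order at most $\log\Gamma$. A ratio of nonnegative expectations needs many participants per term to magnify the second factor into the first. The upper bound achieves this magnification by weighting deaths exponentially in time. Details are in Appendices A1 and A2.

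**Corollary 1 (Nonexistence).**

*(i) Suppose the working models are Cox models for death and censoring and a proportional rates model (Lin et al., 2000) for recurrent events, with positive baseline functions and covariates ranging over $\mathbb R^p$. If the coefficient vector in $f$ is nonzero, there is no nonnegative doubly robust local equation of any order.*

*(ii) Suppose $\int_0^t\min(h,\kappa)(s,z)\,ds>0$ for some $z$. Then there are no nonnegative statistics $F,B$ of any order with $0<E(B)<\infty$ and $E(F)=S(t)E(B)$ throughout $\mathcal C\cup\mathcal O$.*

Part (ii) holds even without covariates. It shows that FZL's move to the hazard scale has a real advantage. With bounded hazards and rate ratios, a nonnegative equation exists on the hazard scale, while none exists on the survival scale.

We next consider $J$ discrete periods. In each period, censoring occurs first, followed by recurrent events and then death. The working functions $\kappa_j,h_j$ are conditional probabilities, and $f_j$ is a conditional mean count. The target is the increment in period $J$. We allow $f_J$ to vanish for some covariate values, and consider laws with $E\{f_J(Z)\}>0$.

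**Theorem 3 (Minimal order in discrete time).**

*(i) If $\kappa_1,\dots,\kappa_J,h_1,\dots,h_{J-1}$ are bounded away from one and $f_J$ is bounded, there is a nonnegative doubly robust local equation of order $2J$.*

*(ii) Suppose these probabilities lie in $(0,1)$ at $z_1$ and $z_2$, and $f_J(z_1)>0$. If $f_J(z_2)=0$, every such equation has order at least $2J$. If $f_J(z_2)$ is positive but sufficiently small, with the other quantities fixed, the order is at least $2J-1$.*

Each additional period therefore costs exactly two participants per term in the worst case. The construction in Appendix A3 is a multiplicative form of the telescoping identity behind sequential regression (Bang and Robins, 2005). Part (ii) shows that it cannot be shortened.

### 2.4 A monotone estimator and its asymptotic properties

By Corollary 1, a monotone estimator for general Cox working models must leave the class in Definition 1. A small change to the FZL estimator suffices.

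Treat death and each recurrent event type separately. Let $\widehat r(Z)$ be the fitted relative rate, and let $\widehat B$ be the fitted version of $B$ in (2). Define

$$
d\widetilde\Lambda_0(t)=\frac{\mathbb P_n\{\xi\,dN(t)/\widehat K(t-)\}}{\mathbb P_n\{\xi Y(t)\widehat r/\widehat K(t-)\}},
\qquad
d\widehat\Lambda(t)=\max\Big[\frac{\mathbb P_n\{\widehat r\widehat B(t)\}}{\mathbb P_n\widehat B(t)},\ \min_i\widehat r(Z_i)\Big]\,d\widetilde\Lambda_0(t). \tag{4}
$$

Use the floor $\min_i\widehat r(Z_i)$ also when $\mathbb P_n\widehat B(t)\le0$. Cap death increments at one, combine recurrent increments with weights $\mathbf w$, and substitute in (1).

The estimator multiplies a censoring-weighted Breslow increment by a doubly robust estimate of the mean relative rate among survivors. Weighting the baseline fit is the weighted regression device discussed by Robins et al. (2007). Here it confines all subtraction to one ratio, whose limit lies above the floor under either model.

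**Assumption 2 (Regularity of the fitted models).** Each $\widehat r$ converges uniformly in probability to a function $r$ bounded away from zero and infinity, with $r(Z)$ nonconstant. Consider the four sample averages in (4), with the one involving $dN$ accumulated over time, and the ordinary Breslow estimator $\widehat\Lambda_0$. Their total variations are bounded by a constant with probability tending to one. Centered at their population versions under the limiting working models and multiplied by $n^{1/2}$, they converge jointly to a tight mean-zero Gaussian process on $[0,\tau]$.

This is a high-level condition of the kind FZL impose. Below, correctness of a model refers to its probability limit.

**Theorem 4 (Monotonicity and asymptotic normality).** *For every data set, (4) gives a nonincreasing survival curve in $[0,1]$ and a nondecreasing burden for every $\mathbf w\ge0$. Suppose Assumptions 1 and 2 hold, and either the censoring model or all outcome models are correct. Then $n^{1/2}(\widehat\mu-\mu,\widehat\nu-\nu,\widehat\psi-\psi)$ is asymptotically normal with mean zero. If all models are correct, these estimators differ from those of FZL by $o_p(n^{-1/2})$.*

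The proof is in Appendix A4.

## 3 Extension to cluster-randomized trials

In a CRT, one independent unit contains many participants, so a single cluster might appear to supply the replicates that Theorem 2 requires. It does not.

We use the setting of FZL with a constant randomization probability. Clusters are independent and identically distributed. Given all baseline information $\mathcal F_i$ in cluster $i$, its censoring times are jointly independent of its event histories. Dependence among members is otherwise arbitrary, and each member satisfies the remaining conditions of Assumption 1 given $\mathcal F_i$. For a cluster of size $n_i$, take $\omega_i=1$ for the cluster-average target and $\omega_i=n_i$ for the individual-average target, with $E(\omega_i)<\infty$. The local target is

$$
d\Lambda(t)=\frac{E\{(\omega_i/n_i)\sum_jdN^a_{ij}(t)\}}{E\{(\omega_i/n_i)\sum_j\mathbb I(D_{ij}\ge t)\}},
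$$

whose numerator we assume has finite total mass. Working models are correct when they describe each member given $\mathcal F_i$. Order now counts clusters.

**Theorem 5 (Minimal order in CRTs).** *For either target, the upper bounds in Theorems 2 and 3 hold with the same orders. The lower bounds in Theorems 1–3 hold even when every cluster has the same known size, however large, provided their conditions hold at covariate values with that size.*

The proof is in Appendix A5.

## 4 Numerical illustration

Take six participants, $\pi=1/2$, $\tau=4$, and no censoring. In arm $a$, participants with $Z=9,10,0$ die at times $1,2,3$, respectively. The three participants in the other arm have $Z=0$. Then $\widehat K=\widehat U=1$, and the Cox score equation for death is

$$
9-\frac{9e^{9\beta}+10e^{10\beta}}{1+e^{9\beta}+e^{10\beta}}+\frac{10}{1+e^{10\beta}}=0 .
$$

Its solution is $\widehat\beta=0.3256$. The fitted relative hazards are $18.74$, $25.95$ and $1$, and the Breslow increments are $0.0219$, $0.0371$ and $1$. Table 2 follows the FZL prescription, with $\widehat H=\exp(-\widehat r\widehat\Lambda_0)$ evaluated at $t-$.

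**Table 2.** Estimated survival in the six-participant example.

| $t$ | $\sum_i dF_i$ | $\sum_i B_i$ | FZL increment | FZL $\widehat S(t)$ | $\widehat S(t)$ from (4) |
|:-:|--:|--:|--:|--:|--:|
| 1 | 1.07 | 6.00 | 0.178 | 0.82 | 0.82 |
| 2 | 1.07 | 4.73 | 0.225 | 0.64 | 0.64 |
| 3 | −7.93 | 3.34 | −2.376 | 2.15 | 0 |

Although everyone in the arm dies by time 3, the FZL restricted mean survival estimate is 4.61, which exceeds the horizon. Estimator (4) gives 2.46. The example is deliberately small and does not measure how often violations occur in practice.

## 5 Discussion

Exact double robustness and nonnegative increments are compatible on the hazard scale, but only through terms that combine several participants. Two suffice for weak covariate effects. The required number grows slowly with the range of the working rates, and is infinite in continuous time when that range is unbounded. The construction in Theorem 2 establishes the attainable order. For data analysis, (4) is much simpler and uses the regressions that FZL already fit.

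There are several limitations. First, Theorem 2 determines the growth rate but not the leading constant. Second, the lower bounds concern identity (3) at a fixed working model. They do not exclude estimators that rely on truncation, projection or specially fitted nuisance functions. Third, Theorem 4 rests on a high-level regularity condition, and we have not studied its finite-sample performance by simulation.

# Supplementary Appendix

Section A1 proves the continuous-time lower bounds, and Section A2 gives the matching construction. Sections A3, A4 and A5 prove Theorems 3, 4 and 5.

## A1 Lower bounds in continuous time

Let $P^*$ denote the following conditional law given $Z$. Death and censoring have their working hazards. When the target is the recurrent process, events of one type $k$ with $w_k>0$ follow a Poisson process with intensity $f/w_k$, generated independently and stopped at death. There are no other events. With any covariate distribution, $P^*$ belongs to $\mathcal C\cap\mathcal O$. The conditional law of records in the other arm is held fixed throughout. Subscripts $1,2$ refer to $z_1,z_2$.

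**Proof of Theorem 1.** Suppose such an equation exists, and put $\beta_i(t)=E^*\{B(t)\mid z_i\}>0$. Applying (3) with $Z\equiv z_i$ gives $E^*(dF\mid z_i)=\beta_if_i\,dt$. Applying it to the equal mixture gives

$$
\frac{\beta_1f_1+\beta_2f_2}{\beta_1+\beta_2}=\frac{H_1f_1+H_2f_2}{H_1+H_2}.
$$

Since $f_1\ne f_2$, we have $\beta_1/\beta_2=H_1/H_2$ almost everywhere on $(t_0,\tau]$.

Define $P'$ by halving $P^*(C>t_0\mid z_1)$, while keeping the conditional laws of $C$ given $C\le t_0$ and given $C>t_0$. This law is in $\mathcal O$. Put $\beta_1'=E'(B\mid z_1)$. The same argument gives $E'(dF\mid z_1)=\beta_1'f_1\,dt$ and $\beta_1'/\beta_2=H_1/H_2$. Hence $\beta_1'=\beta_1$ almost everywhere on $(t_0,\tau]$.

Now take $Z\equiv z_1$, and modify $P^*$ so that no deaths or events occur in $(t_0,\tau]$. This law is in $\mathcal C$ and has $d\Lambda=0$ there. By (3) and nonnegativity, $dF$ almost surely puts no mass on $(t_0,\tau]$.

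The modified law agrees with $P^*$ on $\mathcal E=\{A\ne a\text{ or }D\wedge C\le t_0\}$. Thus, under $P^*$, only records outside $\mathcal E$ contribute to $dF$ after $t_0$. Given $z_1$, $P'$ is absolutely continuous with respect to $P^*$, with density $1/2$ outside $\mathcal E$. Therefore $E'(dF\mid z_1)=E^*(dF\mid z_1)/2$ after $t_0$. This gives $\beta_1'=\beta_1/2$, a contradiction. ∎

**Proof of Theorem 2(ii).** Give $z_1,z_2$ probabilities $p_1,p_2$ such that the odds $v(t)=p_1H_1(t)/\{p_2H_2(t)\}$ satisfy $v(t_0)=1$. Put

$$
e(s)=I^{-1}(\log\Gamma)\min\{h(s,z_1),\kappa(s,z_1)\}\,\mathbb I(s\le t_0).
$$

Obtain $P_C\in\mathcal C$ from $P^*$ by adding $e$ to the death hazard at $z_1$. Obtain $P_O\in\mathcal O$ by adding $e$ to the censoring hazard at $z_1$.

The two laws have the same total exit hazard and the same recurrent event law while at risk. Their observed-data likelihood ratio $dP_C/dP_O$ is therefore $(h+e)/h$ for an early death at $z_1$, $\kappa/(\kappa+e)$ for an early censoring at $z_1$, and one otherwise. It lies in $[1/\varrho,\varrho]$, where $\varrho=1+I^{-1}\log\Gamma$.

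Nonnegativity now gives $E_O(dF)\le\varrho^mE_C(dF)$ and $E_C(B)\le\varrho^mE_O(B)$. By (3), the densities $\lambda_O,\lambda_C$ of the two targets satisfy

$$
\lambda_O(t)\le\varrho^{2m}\lambda_C(t)\quad\text{for almost every }t. \tag{S1}
$$

Since $\int e=\log\Gamma$, for $t>t_0$ we have

$$
\lambda_O=\frac{vf_1+f_2}{1+v}\ge\frac{vf_1}{1+v},\qquad
\lambda_C=\frac{vf_1/\Gamma+f_2}{1+v/\Gamma}\le\frac{(1+v)f_1}{\Gamma}.
$$

Thus $\varrho^{2m}\ge\Gamma v/(1+v)^2$. Letting $t\downarrow t_0$ through times at which (S1) holds gives $\varrho^{2m}\ge\Gamma/4$. ∎

**Proof of Corollary 1.** For (i), fix $z_1$ and $t_0\in(0,\tau)$, which fixes $I>0$. Choosing $z_2$ makes $\Gamma$ arbitrarily large, and the bound in Theorem 2(ii) diverges.

For (ii), use the same $P_C$ and $P_O$ with $Z\equiv z$, $t_0=t$, and an arbitrary number $\Gamma>1$. Their survival probabilities at $t$ have ratio $\Gamma$. The argument for (S1) gives $\Gamma\le(1+I^{-1}\log\Gamma)^{2m}$, which fails for large $\Gamma$. ∎

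## A2 Construction in continuous time

### A2.1 Nonnegative functionals

Fix $t$ and assume without loss of generality that $L\ge1$. For a functional $T$ of the law of one record, write $T\succeq0$ *at order $d$* if $T$ is the expectation of a fixed bounded nonnegative function of $d$ independent records. Write $T\succeq T'$ if $T-T'\succeq0$.

Sums preserve nonnegativity at the larger of the two orders. Products preserve it at the sum of the orders, by using disjoint records. In particular, $0\preceq T\preceq T'$ implies $T^k\preceq T'^k$.

Let $V(s)=\xi Y(s)/\{K(s)H(s)\}$, so that $0\le V\le e^{2L\tau}/\pi$. For a smooth nondecreasing $g$ with $g(0)=1$, define

$$
x=E\{V(t)\},\quad
d_g=E\!\int_0^t gV\,dN^D,\quad
c_g=E\!\int_0^t gVh\,ds,\quad
i_g=E\!\int_0^t g'V\,ds .
$$

All four are nonnegative at order one. They satisfy

$$
d_g=c_g\ \text{ on }\mathcal O,\qquad
g(t)x+d_g=1+c_g+i_g\ \text{ on }\mathcal C. \tag{S2}
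$$

The first identity holds because observed deaths have hazard $h$. Under $\mathcal C$, inverse weighting turns the left side of the second identity into $E\{(g/H)(D\wedge t)\}$. It turns the right side into $1+E\int_0^{D\wedge t}(g/H)'\,ds$, which is the same quantity.

### A2.2 An exact ratio with a small negative part

**Lemma A1.** *Let $k\ge1$ be an integer, $b\ge2L$, and $\eta=(L/b)^k$. There are functionals $T,M$ and an integer $d\le k+C(b+\log k)$, with $C$ depending only on $L,\tau,\pi$, such that:*

*(a) $T=M$ on $\mathcal C$, and $T=xM$ on $\mathcal O$;*

*(b) $M\succeq0$ and $T+\eta M\succeq0$ at order $d$, and $M$ is strictly positive.*

**Proof.** *Step 1.* Let $u=x+d_1-c_1$, where the subscript means $g\equiv1$. By (S2), $u=1$ on $\mathcal C$ and $u=x$ on $\mathcal O$.

Put $R=(1+L\tau)e^{2L\tau}/\pi$, so that $x\preceq R$ and $u+R\succeq0$. Put $\theta=1/(2R)$ and $R'=R+1/2$. For an integer $l\ge1$, define

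$$
\gamma=\frac1{2\{(R+1)^l-R'^l\}},\qquad
Q=\gamma\sum_{j=0}^{l-1}(u+R)^jR'^{\,l-1-j}\succeq0 .
$$

Then $(u-\tfrac12)Q=\gamma(u+R)^l-\varepsilon$, where $\varepsilon=\gamma R'^l$. In particular $Q=1$ on $\mathcal C$. Set

$$
T_0=\theta x+(u-\theta x)Q,\qquad M_0=\theta+(1-\theta)Q .
$$

Both equal one on $\mathcal C$, and $T_0=xM_0$ on $\mathcal O$. Since $\tfrac12-\theta x\succeq0$, at order $l$ we have

$$
T_0=\theta x+(\tfrac12-\theta x)Q+\gamma(u+R)^l-\varepsilon\ \succeq\ \theta x-\varepsilon,\qquad M_0\succeq\theta. \tag{S3}
$$

The number $\varepsilon$ decreases geometrically in $l$. We can therefore choose $l\le C(b+\log k)$ such that

$$
\varepsilon\,kb\,e^{b\tau}\le\theta/4 . \tag{S4}
$$

*Step 2.* Take $g(s)=e^{bs}$ and define

$$
p=d_g+1/b,\qquad \bar p=c_g+1/b,\qquad q=p+e^{bt}x,\qquad \bar q=1+\bar p+i_g .
$$

By (S2), $p=\bar p$ on $\mathcal O$ and $q=\bar q$ on $\mathcal C$. Set

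$$
\begin{aligned}
T&=q^kT_0+\varepsilon(p^k-\bar p^k)+\tfrac\theta2\,x(\bar q^k-q^k),\\
M&=q^kM_0+\varepsilon(p^k-\bar p^k)+\tfrac\theta2(\bar q^k-q^k).
\end{aligned}
$$

The last terms vanish on $\mathcal C$, and the middle terms vanish on $\mathcal O$. With Step 1, this proves (a).

*Step 3.* Because $gh\le(L/b)g'$, we have $\bar p\preceq(L/b)\bar q$, and hence $\bar p^k\preceq\eta\bar q^k$. Because $p\preceq q$ and $1\preceq bq$,

$$
q^k-p^k=e^{bt}x\sum_{j=0}^{k-1}q^jp^{k-1-j}\preceq kb\,e^{b\tau}xq^k .
$$

Combining these relations with (S3) and (S4) gives

$$
\begin{aligned}
T&\succeq\tfrac\theta2xq^k-\varepsilon(q^k-p^k)-\varepsilon\bar p^k\succeq-\varepsilon\eta\,\bar q^k,\\
M&\succeq\tfrac\theta2\bar q^k-\varepsilon\bar p^k\succeq\tfrac\theta4\bar q^k .
\end{aligned}
$$

Every comparison holds at order $d=k+l$. Since $\varepsilon\le\theta/4$ and $\bar q\succeq1$, (b) follows. ∎

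### A2.3 Proof of Theorem 2(i)

Given a law $P$, put $e_1=E(Hf)$ and $e_2=E(H)$, with all functions evaluated at $t$. Let $P_1$ and $P_2$ have densities $Hf/e_1$ and $H/e_2$ with respect to $P$. These changes affect only the covariate distribution, so they preserve membership in $\mathcal C$ and in $\mathcal O$.

Apply Lemma A1 with $\eta\le1/(10\Gamma)$, and write

$$
x_i=x(P_i)>0,\qquad u_i=T(P_i)/M(P_i),\qquad \sigma=1+u_1+u_2 .
$$

Define

$$
G_i=3(x_1+x_2)u_i\sigma+x_i(\sigma-3u_1u_2),\qquad i=1,2 .
$$

*Nonnegativity.* Put $\tilde u_i=u_i+\eta$. Expanding both sides verifies that

$$
\begin{aligned}
G_2={}&3x_1\tilde u_2\sigma+3x_2\tilde u_2(1+u_2)+3\eta\sigma(\Gamma x_2-x_1)\\
&+3\eta x_2(1+2u_1+u_2)+(1-3\eta\Gamma-6\eta)x_2\sigma .
\end{aligned} \tag{S5}
$$

The same formula with indices exchanged gives $G_1$. Each of $\sigma$, $1+u_2$ and $1+2u_1+u_2$ is a positive constant plus a nonnegative combination of $\tilde u_1,\tilde u_2$. Also $1-3\eta\Gamma-6\eta\ge1/10$.

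The functionals $e_1e_2x_1$ and $e_1e_2x_2$ are nonnegative at order two. So is

$$
e_1e_2(\Gamma x_2-x_1)=E\Big[\frac{\xi Y}{K}\,H(t\mid Z')\{\Gamma f(t,Z')-f(t,Z)\}\Big],
$$

where $Z'$ belongs to an independent record. The same holds for $e_1e_2(\Gamma x_1-x_2)$.

Multiplying the kernels in Lemma A1 by the unnormalized density of each of their $d$ arguments shows that $e_i^dM(P_i)$ and $e_i^dM(P_i)\tilde u_i$ are nonnegative at order $d$ as functionals of $P$. Formula (S5) has degree at most two in each $\tilde u_i$. Therefore

$$
\overline G_i=e_1e_2\{e_1^dM(P_1)\,e_2^dM(P_2)\}^2G_i
$$

is nonnegative at order $4d+2$. It is strictly positive by the last term of (S5).

*Double robustness.* On $\mathcal C$, $u_1=u_2=1$, so $G_2/G_1=1$. On $\mathcal O$, $u_i=x_i$, so $G_2/G_1=x_2/x_1$.

The inverse probability weighted ratio $E(\xi\,dN/K)/E(\xi Y/K)$ equals $d\Lambda$ on $\mathcal C$. On $\mathcal O$, it equals $\{e_1x_1/(e_2x_2)\}\,dt=(x_1/x_2)\,d\Lambda$. Under either model, therefore,

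$$
E(\xi\,dN/K)\,\overline G_2=E(\xi Y/K)\,\overline G_1\,d\Lambda .
$$

Let $dF$ be $\xi\,dN/K$ from one record times the kernel of $\overline G_2$ from the other records. Define $B$ in the same way from $\xi Y/K$ and $\overline G_1$. The kernels of $\overline G_i$ are jointly measurable and uniformly bounded in $t$, so this is a nonnegative doubly robust equation of order $4d+3$.

*Order.* For any finite $\Gamma$, one may take $b=2L$ and $k$ large. As $\Gamma\to\infty$, take

$$
b=\frac{\log\Gamma}{(\log\log\Gamma)^2},\qquad k=\Big\lceil\frac{\log(10\Gamma)}{\log(b/L)}\Big\rceil .
$$

Then $k=\{1+o(1)\}\log\Gamma/\log\log\Gamma$ and $d=\{1+o(1)\}k$. ∎

## A3 Proof of Theorem 3

### A3.1 Upper bound

Let $Y_j$ indicate being at risk after the censoring step of period $j$. Put $K_j=\prod_{i\le j}(1-\kappa_i)$ and $H_j=\prod_{i\le j}(1-h_i)$. For $\varphi\in\{1,f\}$, where $f=f_J$, define

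$$
a_0^\varphi=E(\varphi H_{J-1}),\quad
b_j^\varphi=E\frac{\xi Y_j\varphi H_{J-1}}{K_jH_{j-1}},\quad
a_j^\varphi=E\frac{\xi Y_j(1-\Delta N^D_j)\varphi H_{J-1}}{K_jH_j}.
$$

Here $b_j^\varphi$ is defined for $j\le J$ and $a_j^\varphi$ for $j<J$. Also put $a_J^f=E(\xi\Delta N_J/K_J)$.

On $\mathcal O$ we have $a_j^\varphi=b_j^\varphi$, and on $\mathcal C$ we have $b_j^\varphi=a_{j-1}^\varphi$. Under either model,

$$
E(\Delta N_J^a)=a_0^f\prod_{j=1}^J\frac{a_j^f}{b_j^f},\qquad
P(D\ge J)=a_0^1\prod_{j=1}^{J-1}\frac{a_j^1}{b_j^1}.
$$

After clearing fractions in their ratio, the numerator and denominator are each a product of $2J$ expectations of nonnegative variables, and the denominator is positive. Assigning one participant to each factor proves (i).

### A3.2 Lower bound

Suppose first that $f_J(z_2)=0$. Let $Z$ take the values $z_1,z_2$ with positive probabilities $p_1,p_2$.

Number the stages of follow-up $0,\dots,2J-1$. Everyone passes stage $0$. Passing stage $2j-1$ means being in arm $a$ and at risk after censoring step $j$. Passing stage $2j$ means also surviving period $j$. Classify records into cells by covariate value, arm, and last stage passed.

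We use laws in which recurrent counts are generated independently of death with their working means, and the target in period $J$ has its working mean. We vary only $p_1,p_2$ and the conditional probabilities of passing the stages, keeping the latter in $(0,1)$. The law of a record given its cell is then fixed. Consequently, the expected numerator and denominator of an equation of order $m$ are homogeneous polynomials $\mathcal F,\mathcal B$ of degree $m$ in the cell probabilities, with nonnegative coefficients.

Put $y_i=p_iP(D\ge J\mid z_i)$. For those laws that lie in $\mathcal C\cup\mathcal O$,

$$
\mathcal F\,(y_1+y_2)=f_J(z_1)\,\mathcal B\,y_1 . \tag{S6}
$$

Both polynomials are nonzero. By homogeneity, (S6) holds without requiring $p_1+p_2=1$. Let $\mathcal F_0,\mathcal B_0$ be their parts of lowest degree in the $z_1$ cells. Comparing the lowest powers of $p_1$ gives

$$
\mathcal F_0\,y_2=f_J(z_1)\,\mathcal B_0\,y_1 . \tag{S7}
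$$

Let $\alpha_i(s)$ be the minimum, over monomials of $\mathcal F_0$, of the degree in cells that have covariate $z_i$ and pass stage $s$. Define $\beta_i(s)$ in the same way for $\mathcal B_0$. These nonnegative integers are nonincreasing in $s$.

Start from the working law, and multiply the conditional probability of passing stage $s$ at $z_i$ by $\epsilon$. For $s=0$, multiply $p_i$ by $\epsilon$. Cells at $z_i$ that pass stage $s$ are proportional to $\epsilon$, and all other cells have positive limits as $\epsilon\downarrow0$. Since coefficients cannot cancel, $\mathcal F_0\asymp\epsilon^{\alpha_i(s)}$ and $\mathcal B_0\asymp\epsilon^{\beta_i(s)}$.

For odd $s$, the law stays in $\mathcal O$ and $y_i$ is unchanged. For even $s$, it stays in $\mathcal C$ and $y_i$ is proportional to $\epsilon$. Thus (S7) gives

$$
\begin{aligned}
&\alpha_i(s)=\beta_i(s)&&\text{for odd }s,\\
&\alpha_1(s)=\beta_1(s)+1,\quad\beta_2(s)=\alpha_2(s)+1&&\text{for even }s.
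\end{aligned}
$$

For $j=1,\dots,J$, it follows that

$$
\alpha_1(2j-2)=\beta_1(2j-2)+1\ge\beta_1(2j-1)+1=\alpha_1(2j-1)+1 .
$$

By monotonicity, $\alpha_1(0)\ge J+\alpha_1(2J-1)$. The same argument gives $\beta_2(0)\ge J$, so $\alpha_2(0)\ge J-1$. Hence

$$
m\ge\alpha_1(0)+\alpha_2(0)\ge2J-1+\alpha_1(2J-1). \tag{S8}
$$

Now change the working law by removing the target events in period $J$ at $z_1$. The resulting law is in $\mathcal C$ and has target zero, so the numerator vanishes almost surely. This change does not affect samples with no $z_1$ participant at risk in period $J$. Such samples therefore contribute nothing to $\mathcal F$. Thus $\alpha_1(2J-1)\ge1$, and (S8) gives $m\ge2J$.

Finally, suppose equations of order $m$ exist along a sequence $f_J(z_2)\downarrow0$. They satisfy (S6) with $f_J(z_2)\mathcal By_2$ added to the right side. Normalize each pair of polynomials so that all its coefficients sum to one, and pass to a convergent subsequence. The limit satisfies (S6) and has nonnegative coefficients. At least one limiting polynomial is nonzero, so (S6) at positive cell probabilities shows that both are. The derivation of (S8) applies and gives $m\ge2J-1$. ∎

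## A4 Proof of Theorem 4

The increments in (4) are nonnegative, and death increments are at most one. This gives the shape constraints.

Let $H_0$ and $K_0$ be the true conditional survival functions of death and censoring. We have $E(\xi Y/K\mid Z)=H_0K_0/K$, and taking expectations in the definition of $U$ gives

$$
E\{\xi U(t)\mid Z\}=1+\int_0^t\frac{H_0}{H}\,d\Big(\frac{K_0}{K}\Big).
$$

Thus $E\{B(t)\mid Z\}=H_0(t\mid Z)$ if either $K=K_0$ or $H=H_0$. The ratio inside the maximum in (4) therefore converges uniformly to $\bar r(t)=E(rH_0)/E(H_0)$.

Let $r_-$ be the essential infimum of $r(Z)$. The floor converges in probability to $r_-$, whereas

$$
\bar r(t)-r_-\ge E\{(r-r_-)H_0(\tau\mid Z)\}>0\quad\text{for all }t\le\tau.
$$

With probability tending to one, the floor is never used. The limit of (4) is

$$
\frac{E(rH_0)}{E(H_0)}\,\frac{E(\xi\,dN/K)}{E(\xi Yr/K)} .
$$

Under $\mathcal C$, the last denominator equals $E(rH_0)$, so this is $d\Lambda$. Under $\mathcal O$, where $f=f_0(t)r(Z)$, the second factor equals $f_0\,dt$, and the product is again $d\Lambda$.

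We use two facts from van der Vaart and Wellner (1996, Lemmas 3.9.17 and 3.9.30). For integrators of uniformly bounded variation, $(\varphi,G)\mapsto\int\varphi\,dG$ is Hadamard differentiable in the uniform norm wherever $\varphi$ has bounded variation, with derivative $\int\dot\varphi\,dG+\int\varphi\,d\dot G$. The product integral is also Hadamard differentiable on sets of uniformly bounded variation.

Assumption 2 and the delta method give joint asymptotic normality of the cumulative rates. Their limits are continuous, so the cap at one is inactive with probability tending to one. Applying the delta method to (1) proves asymptotic normality of $(\widehat\mu,\widehat\nu,\widehat\psi)$.

For the last claim, put $\widehat s=\mathbb P_n(\widehat r\widehat B)-\mathbb P_n(\xi Y\widehat r/\widehat K)$. The FZL increment is $\{\mathbb P_n(\xi\,dN/\widehat K)+\widehat s\,d\widehat\Lambda_0\}/\mathbb P_n\widehat B$. Without the floor, (4) is the same expression with $\widetilde\Lambda_0$ in place of $\widehat\Lambda_0$. The cumulative difference is

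$$
\int\frac{\widehat s}{\mathbb P_n\widehat B}\,d(\widetilde\Lambda_0-\widehat\Lambda_0).
$$

When all models are correct, both the integrand and the integrator have limit zero. The derivative of the integral map vanishes there, so the difference is uniformly $o_p(n^{-1/2})$. Differentiability of (1) completes the proof. ∎

## A5 Proof of Theorem 5

Reweight the cluster distribution by $\omega_i/E(\omega_i)$, and select one member $j$ uniformly. Regard $(\mathcal F_i,j)$ as that member's covariate. The resulting participant law satisfies Assumption 1 and has the local target of Section 3. It lies in $\mathcal C$ or $\mathcal O$ whenever the corresponding CRT model is correct.

Apply Theorem 2(i) or 3(i), whose bounds do not depend on the covariate space. Given $m$ clusters, average each kernel over all choices of one member per cluster, and multiply by $\omega_1\cdots\omega_m$. This preserves nonnegativity and multiplies both expectations by $\{E(\omega_i)\}^m$, so (3) holds.

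For the lower bounds, fix the cluster size and let all members of a cluster be identical copies of one participant, including the censoring time. Arbitrary within-cluster dependence permits these laws. A cluster record is then equivalent to one participant record, and both CRT targets equal the participant target. An equation of order $m$ in clusters restricts to an equation of order $m$ for the participant laws used in Sections A1 and A3. Their lower bounds therefore apply. ∎
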